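\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Normal}{\mathsf{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
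\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Honest Locally Private Inference for\\ Riemannian Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct confidence regions for a manifold-valued population minimiser
from one locally private gradient per participant. Coverage holds at every
sample size whenever the negative population gradient never points away from
the target. This includes all geodesically convex objectives, smooth or not.
The construction uses dilation probes, which repeatedly push an iterate away
from a candidate centre and test whether private gradient steps bring it back.
The radius adapts to the unknown growth of the objective. For gradients
bounded by $G$, unknown curvature $\mu$ and privacy level $\eps\le1$, the
radius for $d_0$ of the $d$ coordinates has order
$G(\mu\eps)^{-1}\{d_0d\log(1/\alpha)/n\}^{1/2}$. This is $\sqrt d$ times the
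Wald scale, and we prove that, for large $n$, no sequentially interactive
private protocol with guaranteed coverage improves on it. The same messages
also give the central limit theorem, sandwich covariance and Wald region of
Chang, Jiang and Hu (2026), with their Lipschitz Hessian condition reduced to
differentiability of the gradient at the target.
\end{abstract}

\section{Introduction}\label{sec:intro}

Averages of diffusion tensors, robust centres of hyperbolic data and principal
directions of body measurements are all parameters on curved spaces, and the
records behind them are often confidential. Each is a minimiser $x_\star$ of
\[
 F(x)=\E\{\ell(x,Y)\},\qquad x\in M,
\]
where $M$ is a Riemannian manifold of dimension $d$. Under local differential
privacy (LDP), the analyst sees one randomised message from each of $n$
participants and must quantify the uncertainty about $x_\star$ from these
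messages alone.

\citet{Chang2026} gave an asymptotic solution. They combine averaged
Riemannian stochastic gradient descent \citep{Tripuraneni2018} with symmetric
pairs of queries, and prove a central limit theorem, consistency of a sandwich
covariance, and validity of an intrinsic Wald region. Their theorem concerns a
fixed population with a positive-definite, Lipschitz Hessian, and they leave
nonsmooth geodesically convex losses open. It provides no sample size at which
the nominal level can be trusted, and an analyst without the data has little
means of checking the regularity conditions. We therefore ask for a region
that is \emph{honest}: it should cover with probability at least $1-\alpha$
for every $n$ and every population in a broad class. It should also be small
whenever the population happens to be well behaved.

The difficulty is that small gradients near a candidate centre do not exclude
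a narrow, nearly flat valley that leads to a distant minimiser. We detect such
valleys with dilation probes. A probe displaces the centre in a random
direction, and then alternates between private gradient steps and a
magnification of the current displacement. Gradient steps barely increase the
distance to $x_\star$. If $x_\star$ is far away, the component of the
displacement pointing towards it therefore survives, and magnification makes
it visible after $O(\log d)$ rounds.

This gives three results. Theorem~\ref{thm:honest} provides finite-sample
coverage without smoothness, curvature or uniqueness, with a radius that adapts
to the growth of the objective. Theorem~\ref{thm:lower} shows that, for growth
of order two or higher, the radius has the optimal dependence on sample size,
dimension, curvature, privacy level and confidence level, for the whole
parameter and for each subset of coordinates. Honesty costs a factor of order
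$\sqrt d$, even for a single coordinate. Theorem~\ref{thm:wald} recovers the
limit law, covariance consistency and Wald coverage of \citet{Chang2026} from
the same messages, under weaker conditions and with the same limiting
covariance.

The closest finite-sample work is Euclidean and nonprivate.
\citet{AolariteiJordan2025} give confidence sequences for the suboptimality of
stochastic gradient descent, and review bisection intervals for scalar roots.
\citet{Aolaritei2026} also bound the distance to the minimiser, with the strong
convexity constant assumed known. \citet{CaiChenZhu2024} construct honest
adaptive intervals for the minimiser of a univariate convex regression
function, and \citet{Takatsu2025} treat irregular $M$-estimation with access
to the raw sample. Estimation under growth conditions is studied by
\citet{RamdasSingh2013}, \citet{JuditskyNesterov2014} and \citet{Zhu2016}. Our
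exponent of $n$ is the one found there. That honest sets may have to be larger
than the estimation error is familiar from regression
\citep{Li1989,Baraud2004}. Under local privacy, the stochastic-gradient
inference of \citet{Xie2025} and \citet{LiuHu2026} is asymptotic.

Several ingredients are borrowed. Restarting at halved scales follows
\citet{JuditskyNesterov2014}, and the majority rule for choosing a centre is
due to \citet{NemirovskiYudin1983}. Amplifying a random initial displacement is
the idea behind the randomised power method \citep{Kuczynski1992} and methods
for escaping saddle points \citep{Jin2017}. Here it is used with no Hessian to
iterate. Our point estimator is a linearised correction with a
finite-difference Jacobian, as in adaptive stochastic approximation
\citep{Venter1967,LaiRobbins1979,Wei1987}, and it uses the symmetric pairs of
\citet{Chang2026}.

Section~\ref{sec:method} describes the procedure and its assumptions,
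Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:apps}
applies them to two models. Section~\ref{sec:conclusion} discusses
limitations. The proofs are in Appendices~\ref{app:trial}--\ref{app:wald}.

\section{Methodology}\label{sec:method}

\subsection{Geometric and statistical setup}

The public working region $K$ is a compact geodesically convex subset of an
open normal convex neighbourhood $O\subset M$. Write $\dd$ for geodesic
distance and $D>0$ for the diameter of $K$. Fix a smooth public orthonormal
frame $B_x:\R^d\to T_xM$ on $O$, and put
\[
 V_x(y)=B_x^{-1}\Log_x(y),\qquad f(x)=B_x^{-1}\E\{g(x,Y)\},
\]
where $g(x,Y)$ is a measurable gradient or subgradient of $\ell(\cdot,Y)$.

Steps are taken with a map $T_x:\R^d\to K$. If $\norm v\le\delta_0$, then
$T_x(v)$ is a measurably chosen point of $K$ nearest to $\Exp_x(B_xv)$.
Otherwise $T_x(v)=x$. The finite-sample analysis uses the geometry only through
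the next lemma, whose first inequality extends Lemma~S.2 of \citet{Chang2026}
to steps of any length.

\begin{lemma}\label{lem:geometry}
There are public constants $\delta_0>0$ and $A\ge1$ such that, for all
$x,x',y\in K$ and $v\in\R^d$,
\begin{align}
 \dd\{T_x(v),y\}^2&\le\dd(x,y)^2-2\ip{v}{V_x(y)}+A\norm v^2,\label{eq:upper}\\
 \dd(x',y)^2&\ge\dd(x,y)^2-2\ip{V_x(x')}{V_x(y)}-A\,\dd(x,x')^2.\label{eq:lower}
\end{align}
\end{lemma}

Taking $y=x$ gives $\dd\{T_x(v),x\}\le\sqrt A\norm v$. In Euclidean space one
may use $\delta_0=\infty$ and $A=1$. On a Hadamard manifold with sectional
curvature at least $-\varkappa^2$, one may use $\delta_0=\infty$ and
$A=\varkappa D\coth(\varkappa D)$ \citep{ZhangSra2016}. Neither value depends
on $d$.

\subsection{Local privacy and tangent-space randomisation}\label{sec:privacy}

A kernel $Q$ is $(\eps,\delta)$-LDP if
$Q(E\mid y)\le e^\eps Q(E\mid y')+\delta$ for all events $E$ and data values
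$y,y'$. In a \emph{sequentially interactive} protocol, participant $i$ sends
one message through such a kernel, chosen from the public history $\F_{i-1}$.
The history includes all public randomness drawn so far. The complete
transcript is then $(\eps,\delta)$-private for each participant
\citep[Proposition~1]{Chang2026}.

In our protocol the participant receives a query $q_i\in K$ and releases an
unbiased randomisation $z_i$ of $v=B_{q_i}^{-1}g(q_i,Y_i)$. The procedure needs
a number $\tau$ with $\E(z_iz_i^\T\mid\F_{i-1})\preceq\tau^2I_d$. When
$\norm v\le G$, the mechanism supplies one. The Gaussian release
$z_i\sim\Normal(v,\sigma^2I_d)$ has $\tau^2=G^2+\sigma^2$.

For pure privacy we use the mechanism of \citet{Duchi2018}. Round $v$
unbiasedly to a vector $\tilde v$ of norm $G$, and draw $U$ uniformly from the
unit sphere. Flip the sign of $\ip U{\tilde v}$ with probability
$1/(1+e^\eps)$, and release the resulting sign times
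$G\coth(\eps/2)U/\E|U_1|$. Since $\E|U_1|\ge\{2/(\pi d)\}^{1/2}$, this unbiased
$(\eps,0)$-LDP release permits
\begin{equation}\label{eq:tau}
 \tau=3G/\eps,\qquad 0<\eps\le1.
\end{equation}

\subsection{Dilation probes and private inference}\label{sec:procedure}

Fix $\alpha\in(0,1)$ and an orthogonal projection $\Pi$ on $\R^d$ of rank
$d_0\ge1$, which selects the coordinates of particular interest. Our regions
have the form
\[
 \cC(c,r)=\bigl\{x\in K:\ \norm{V_c(x)}\le r,\quad
                 \norm{\Pi V_c(x)}\le r\sqrt{d_0/d}\bigr\}.
\]
For $\Pi=I_d$ this is a geodesic ball in $K$. A \emph{trial} receives a
previous centre $c^-$, a radius $r\le D/2$, an integer budget $m\ge d$ and a
repetition count $k$. It proposes a centre $c$ and then accepts or rejects
$\cC(c,r)$.

\medskip\noindent\textbf{Gradient blocks.}
Let $S$ be the least integer with $2^S>\sqrt d$. For $s=0,\ldots,S$, define
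\[
 \theta_s=\frac{2^sr}{150A\sqrt d},\quad w_s=\frac1{(s+1)^2},\quad
 m_s=\lceil w_sm\rceil,\quad b_s=\frac{w_s\theta_s}{200},\quad
 \gamma_s=\frac{b_s}{\tau\sqrt{Adm_s}}.
\]
Thus $r/(150A)<\theta_S\le r/(75A)$. The block $\mathsf B_s(x)$ starts at $x$
and makes $m_s$ updates $x\leftarrow T_x(-\gamma_sz)$, where each $z$ is the
message of a new participant queried at the current point. It returns the last
point.

\medskip\noindent\textbf{Candidate centre.}
A \emph{descent} applies $\mathsf B_S,\mathsf B_{S-1},\ldots,\mathsf B_0$ in
turn, starting from $c^-$. Run $k$ descents. About each end point, take the
smallest closed ball containing more than half of the end points, and let $c$
be an end point whose ball has least radius. If $\dd(c,c^-)>3r$, the trial
stops and rejects.

\medskip\noindent\textbf{Dilation probes.}
A probe with unit seed $U\in\R^d$ starts from $v_0=32\theta_0U$ and computes
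\begin{equation}\label{eq:probe}
 x_s=T_c(v_s),\qquad y_s=\mathsf B_s(x_s),\qquad v_{s+1}=8V_c(y_s),
 \qquad s=0,\ldots,S.
\end{equation}
It stops and \emph{escapes} as soon as $\dd(c,y_s)>8\theta_s$. Hence
$\norm{v_s}\le32\theta_s$ at every stage that is reached. Run two groups of $k$
probes with fresh public seeds. The seeds are uniform on the unit sphere of
$\R^d$ in the first group, and on the unit sphere of the range of $\Pi$ in the
second. The trial accepts if at most $k/20$ probes escape in each group.

\medskip\noindent\textbf{Honest region.}
Put $L_n=\lfloor n^{2/3}/(4d)\rfloor$ and $n_1=n-2dL_n\ge n/2$. The first $n_1$
participants are used for trials. The radius is halved after an acceptance and
the budget is doubled after a rejection, as in Algorithm~\ref{alg:main}. A
trial with budget $m$ uses
\begin{equation}\label{eq:k}
 k=\lceil800\Lambda(m)\rceil,\qquad
 \Lambda(m)=\log\{4\max(1,n/m)/\alpha\}.
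\end{equation}
This spends error probability in proportion to the budget, which avoids a
$\log\log n$ factor. The last accepted region is $\cC_n$, with centre $\hat c$
and radius $\hat r$.

\medskip\noindent\textbf{Point estimate and Wald region.}
Let $h=n^{-1/6}$. For each coordinate vector $e_a$, query $L_n$ of the
remaining participants at each of $T_{\hat c}(\pm he_a)$, and call the two
message averages $\bar z_{a,\pm}$. Define $\widehat H$ by
$\widehat He_a=(\bar z_{a,+}-\bar z_{a,-})/(2h)$, using $I_d$ if this is
undefined or singular. With all $n$ messages, set
\begin{equation}\label{eq:estimator}
 \hat x=T_{\hat c}\Bigl[\frac1n\sum_{i=1}^n
        \{V_{\hat c}(q_i)-\widehat H^{-1}z_i\}\Bigr],\quad
 \widehat\Sigma=\frac1n\sum_{i=1}^nz_iz_i^\T,\quad
 \widehat\Xi=\widehat H^{-1}\widehat\Sigma\widehat H^{-\T}.
\end{equation}
The Wald region is
$\mathcal W_n=\{x\in K:nV_{\hat x}(x)^\T\widehat\Xi^{-1}V_{\hat x}(x)
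\le\chi^2_{d,1-\alpha}\}$, or $K$ if $\widehat\Xi$ is singular.

\begin{algorithm}[!htbp]
\caption{Private Riemannian inference with dilation probes}\label{alg:main}
\begin{algorithmic}[1]
\Require $n$, $\alpha$, $\tau$, $A$, $\Pi$ and any initial point $\hat c\in K$.
\State Set $\hat r=D$, $\cC_n=K$ and $m=d$.
\While{fewer than $n_1$ participants have responded}
\State Run a trial with $c^-=\hat c$, $r=\hat r/2$, budget $m$ and $k$ from
\eqref{eq:k}. Abandon it if it is unfinished after participant $n_1$.
\State If it accepts, set $\hat c=c$, $\hat r=r$, $\cC_n=\cC(c,r)$ and $m=d$.
If it rejects, double $m$.
\EndWhile
\State Collect the symmetric pairs and compute \eqref{eq:estimator}.
\State \Return $\cC_n$, $\hat x$, $\widehat\Xi$ and $\mathcal W_n$.
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions}

Coverage requires two conditions.

\begin{assumption}[Direction of the mean score]\label{ass:direction}
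The target satisfies $x_\star\in K$ and $\ip{f(x)}{-V_x(x_\star)}\ge0$ for all
$x\in K$.
\end{assumption}

\begin{assumption}[Released scores]\label{ass:score}
For every predictable query $q_i\in K$, we have $\E(z_i\mid\F_{i-1})=f(q_i)$
and $\E(z_iz_i^\T\mid\F_{i-1})\preceq\tau^2I_d$. In particular,
$\norm f\le\tau$ on $K$.
\end{assumption}

If $F$ is geodesically convex, the subgradient inequality gives
Assumption~\ref{ass:direction} at every minimiser over $K$, including
minimisers on the boundary. The size of the region is governed by the slope
\[
 \kappa(\theta)=\inf\bigl\{\ip{f(x)}{-V_x(x_\star)}/\dd(x,x_\star):\
                x\in K,\ \dd(x,x_\star)\ge\theta\bigr\}.
\]
We say that the population has \emph{growth $(\mu,p)$}, with $\mu>0$ and
$p\ge1$, if
\[
 \ip{f(x)}{-V_x(x_\star)}\ge\mu\,\dd(x,x_\star)^p,\qquad x\in K.
\]
In that case $\kappa(\theta)\ge\mu\theta^{p-1}$. The algorithm is given none of
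$\kappa$, $\mu$ and $p$. The last condition is used only for asymptotic
normality.

\begin{assumption}[Regularity at the target]\label{ass:regular}
The target is interior to $K$, the population has growth $(\mu,2)$ for some
$\mu>0$, and $f(x)=HV_{x_\star}(x)+o\{\dd(x,x_\star)\}$ for a matrix $H$. The
variables $\norm{z_i}^2$ are uniformly integrable over $i$ and $n$. Along any
indices $i=i_n\to\infty$ with $q_i\to_Px_\star$, the covariance of $z_i$ given
$\F_{i-1}$ converges in probability to a fixed matrix $\Sigma$.
\end{assumption}

\begin{remark}
Assumptions~1--3 of \citet{Chang2026} imply all three conditions, with $K$
their iterate set, $\Sigma$ their $\Sigma_{\rm tot}$ and $\tau^4$ their
fourth-moment bound. We take $\tau$ as an input, which is no restriction for the
mechanisms of Section~\ref{sec:privacy}. No bound on the Hessian is needed.
\end{remark}

The budget that suffices at radius $r$ is
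\[
 m_*(r)=C_*d\tau^2\max_{0\le s\le S}\frac{(s+1)^{10}}{\kappa(\theta_s)^2},
 \qquad C_*=(6\cdot10^4)^4A^5.
\]
It may be infinite. It is at least $d$, since $\theta_s\le D/2$ implies
$\kappa(\theta_s)\le\tau$. A trial \emph{errs} if it accepts although
$x_\star\notin\cC(c,r)$, or if it rejects although $\dd(c^-,x_\star)\le2r$ and
$m\ge m_*(r)$.

\begin{theorem}\label{thm:trial}
Under Assumptions~\ref{ass:direction} and~\ref{ass:score}, a trial errs with
probability at most $4e^{-k/800}$, conditionally on the history at its start.
\end{theorem}

False acceptance is controlled at every budget. An insufficient budget
therefore wastes participants but does not compromise coverage, and the
algorithm can find the right budget by doubling.

\section{Theoretical results}\label{sec:theory}

For $p>1$, the upper and lower bounds are both expressed through
\[
 \rho_n(\tau)=\biggl\{\frac\tau\mu
   \sqrt{\frac{d\log(8/\alpha)}{n}}\biggr\}^{1/(p-1)}.
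\]

\subsection{Finite-sample coverage and adaptive radius}

\begin{theorem}[Honest adaptive inference]\label{thm:honest}
Suppose Assumptions~\ref{ass:direction} and~\ref{ass:score} hold. For every $n$
and $\alpha$, the following statements hold together with probability at least
$1-\alpha$.
\begin{enumerate}[(i)]
\item $x_\star\in\cC_n$.
\item $\hat r\le2^{-J}D$ for every $J$ such that
$\sum_{j=1}^JM_j\Lambda(M_j)\le10^{-5}n_1$, where $M_j=m_*(2^{-j}D)$.
\item Under growth $(\mu,p)$ with $p>1$,
\[
 \hat r\le C\sqrt d\,\rho_n(\tau).
\]
If this bound is less than $D$, then also
$\sup_{x\in\cC_n}\norm{\Pi V_{\hat c}(x)}\le C\sqrt{d_0}\,\rho_n(\tau)$.
\item Under growth $(\mu,1)$,
\[
 \hat r\le2D\exp\biggl\{-\frac{n\mu^2}
          {Cd\tau^2\log^{10}(2d)\log(4n/\alpha)}\biggr\}.
\]
\end{enumerate}
The constant $C$ depends only on $A$ and $p$.
\end{theorem}

Growth $(\mu,2)$ is the monotonicity condition of \citet{Chang2026}. With no
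smoothness at all, it gives an honest root-$n$ region. Under the mechanism
in \eqref{eq:tau}, the radius for the selected coordinates is at most a
constant multiple of
\begin{equation}\label{eq:rate}
 \frac G{\mu\eps}\sqrt{\frac{d_0\,d\log(8/\alpha)}n}.
\end{equation}
Flat minima, with $p>2$, give slower rates, and sharp minima give faster ones.

\subsection{The price of honesty}

For fixed $\alpha$, the rate \eqref{eq:rate} is $\sqrt d$ times the Wald scale
$\tau\mu^{-1}(d_0/n)^{1/2}$ of a $d_0$-dimensional summary. This factor is
necessary already in flat space, and even if coverage is required only for
smooth objectives. Call a population \emph{regular} if its objective is
$C^\infty$ and strongly convex, with minimiser in the interior of $K$.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $p\ge2$ there are constants $C$ and $k_p$, depending only on $p$, with
the following property. Let $K$ be the unit ball of $\R^d$, let the data be
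independent and identically distributed, and suppose $\alpha\le1/16$,
$\mu\le2^{-p}G$ and $\sqrt d\,\rho_n(\tau)\le1$. Consider either of the
following classes of protocols.
\begin{enumerate}[(a)]
\item All sequentially interactive $(\eps,\delta)$-LDP protocols, with
$\tau=G/\eps$. Here $\eps\le1$, $\delta\le\eps^2(2d)^{-k_p}$ and
$n\eps^2\ge(2d)^{k_p}\log(8/\alpha)$.
\item All protocols using Gaussian gradient releases at adaptively chosen
queries, with $\tau=\sigma$.
\end{enumerate}
There are a smooth loss with $\norm{\nabla\ell}\le G$ on $K$ and finitely many
regular populations, one of which, $P_0$, has growth $(\mu,p)$, such that the
following holds. If a set $\cC$ computed by a protocol in the class contains
$\Pi x_\star$ with probability at least $1-\alpha$ under each of these
populations, then
\[
 \Prob_0\bigl\{\operatorname{diam}(\cC)\ge
        C^{-1}\sqrt{d_0}\,\rho_n(\tau)\bigr\}\ge\tfrac12-\alpha .
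\]
\end{theorem}

Part (a) allows arbitrary private messages, which need not be gradients or
unbiased. Together with Theorem~\ref{thm:honest}(iii) and \eqref{eq:tau}, it
determines the optimal radius for large $n$ up to a factor depending only on
$p$. The alternatives in the proof cut a narrow valley into a rotationally
symmetric objective. They are thus the same configurations that the probes are
designed to find.

\subsection{Asymptotic normality from the same messages}

The participants spent on certifying $\cC_n$ remain fully useful for point
estimation.

\begin{theorem}[Intrinsic Wald inference]\label{thm:wald}
Under Assumptions~\ref{ass:direction}--\ref{ass:regular}, as $n\to\infty$ with
the model and $\alpha$ fixed,
\[
 \sqrt n\,V_{x_\star}(\hat x)\Rightarrow\Normal(0,\Xi),\qquad
 \Xi=H^{-1}\Sigma H^{-\T},
\]
and $(\widehat H,\widehat\Sigma,\widehat\Xi)\to_P(H,\Sigma,\Xi)$. If
$\Sigma\succ0$, then $\Prob(x_\star\in\mathcal W_n)\to1-\alpha$.
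\end{theorem}

These are the conclusions of Theorems~2--4 of \citet{Chang2026}, for a
different estimator with the same limiting covariance. The gradient may now be
discontinuous away from $x_\star$, and no rate is imposed on its linearisation
error. The reason is that our queries lie at average distance $O_P(n^{-1/2})$
from the target, whereas their symmetric pairs are all placed at a radius of
larger order.

\subsection{Special cases and extensions}

The horizon need not be known. Omit the symmetric pairs, run trials
indefinitely, and give the $l$th trial at radius $2^{-j}D$ the repetition count
$k=\lceil800\log(16j^2l^2/\alpha)\rceil$.

\begin{corollary}\label{cor:sequence}
Under Assumptions~\ref{ass:direction} and~\ref{ass:score}, with probability at
least $1-\alpha$, the region reported after $n$ participants contains $x_\star$
for all $n$ simultaneously. On the same event, Theorem~\ref{thm:honest}(iii)
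holds for all $n$, with $\log\{4\log(en)/\alpha\}$ in place of
$\log(8/\alpha)$.
\end{corollary}

The lower-bound construction also shows why $\mathcal W_n$ cannot replace
$\cC_n$.

\begin{corollary}\label{cor:undercover}
Let $K$ be the unit ball of $\R^d$, and use Gaussian releases with fixed $G$
and $\sigma$. Then
\[
 \limsup_{n\to\infty}\ \inf\ \Prob(x_\star\in\mathcal W_n)\le C_\alpha/\sqrt d,
\]
where the infimum is over losses with $\norm{\nabla\ell}\le G$ and regular
populations, and $C_\alpha$ depends only on $\alpha$.
\end{corollary}

The proof uses only the conclusions of Theorem~\ref{thm:wald} at one quadratic
objective, so it applies equally to the Wald region of \citet{Chang2026}. It
does not contradict their pointwise theorem, because the unfavourable
population changes with $n$.

\section{Statistical applications}\label{sec:apps}

\subsection{Geometric medians}

On a Hadamard manifold, let $\ell(x,y)=\dd(x,y)-\dd(o,y)$ for a fixed point
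$o$. This loss is geodesically convex. Its subgradient
$g(x,y)=-\Log_x(y)/\dd(x,y)$, with $g(y,y)=0$, is bounded by $G=1$. An
observation equal to $x_\star$ contributes $\dd(x,x_\star)$ to the inner
product in Assumption~\ref{ass:direction}, and any other contributes at least
$-\dd(x,x_\star)$. This gives the following.

\begin{corollary}
With either mechanism of Section~\ref{sec:privacy},
$\Prob(x_\star\in\cC_n)\ge1-\alpha$ for every $n$, every distribution of $Y$
and every minimiser $x_\star$ over $K$. If $\Prob(Y=x_\star)=\pi_0>1/2$, then
Theorem~\ref{thm:honest}(iv) applies with $\mu=2\pi_0-1$.
\end{corollary}

On the real line with Gaussian releases, Theorem~\ref{thm:wald} applies to an
interior median as soon as $Y$ has a density that is positive and continuous at
that point. A Lipschitz Hessian would require a Lipschitz density.

\subsection{Principal directions with an unknown eigengap}

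Let $Y\in\R^{d+1}$ satisfy $\norm Y\le B$, and take $\ell(x,Y)=-(x^\T Y)^2/2$
on the unit sphere, so that $G=B^2/2$. Let $\lambda_1\ge\lambda_2$ be the top
eigenvalues of $\E(YY^\T)$. Suppose $K$ is a cap of radius less than $\pi/4$
containing a leading eigenvector $x_\star$. The proof of
Lemma~\ref{lem:geometry} permits $\delta_0=\pi/8$ and $A=8$. For
$x=x_\star\cos t+w\sin t$, with $w$ a unit vector orthogonal to $x_\star$,
\citet[Appendix~S.1]{Chang2026} compute
\[
 \ip{f(x)}{-V_x(x_\star)}=\{\lambda_1-\E(w^\T Y)^2\}\,t\sin t\cos t .
\]
The right side is at least $(\lambda_1-\lambda_2)t^2\sin(2D)/(2D)$.

\begin{corollary}
In this model $\Prob(x_\star\in\cC_n)\ge1-\alpha$ for every eigengap, including
zero. If $\lambda_1>\lambda_2$, then Theorem~\ref{thm:honest}(iii) applies with
$p=2$ and $\mu=(\lambda_1-\lambda_2)\sin(2D)/(2D)$.
\end{corollary}

\section{Concluding remarks}\label{sec:conclusion}

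One pass of private gradients supports both an honest region of optimal order
and, at regular targets, the usual Wald inference. The factor $\sqrt d$ between
the two is the cost of excluding flat valleys when neither curvature nor
smoothness is known.

The results have limits. The numerical constants were chosen for short proofs
and are far too large for practical sample sizes, so we make no empirical
claim. The lower bound does not cover $p<2$. Its alternatives have no common
Lipschitz constant for the Hessian when $p=2$, so it does not apply to an
analyst who knows such a constant. Finally, the radius depends on the weakest
direction of growth. Honest regions that adapt to the whole spectrum of $H$
remain to be found.

\appendix
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
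\renewcommand{\theHequation}{S.\arabic{equation}}
\renewcommand{\theHlemma}{S.\arabic{lemma}}

\section{Analysis of one trial}\label{app:trial}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Choose $\delta_0$ below the injectivity radius on $K$, and so small that the
closed $\delta_0$-neighbourhood $K'$ of $K$ is a compact subset of $O$. The
geodesics joining points of $K'$ fill a compact subset of $O$. On this set the
Hessians of $\dd(\cdot,y)^2$, $y\in K$, have norm at most some $2A_0$. Taylor's
theorem gives
\begin{equation}\label{eq:taylor}
 \bigl|\dd(x',y)^2-\dd(x,y)^2+2\ip{V_x(x')}{V_x(y)}\bigr|\le A_0\,\dd(x,x')^2
\end{equation}
for $x,x'\in K'$ and $y\in K$. Put $A=\max(1,2A_0,2D/\delta_0)$. Then
\eqref{eq:lower} holds.

For $\norm v\le\delta_0$, let $x'=\Exp_x(B_xv)$ and $\bar x=T_x(v)$, so that
$\dd(\bar x,x')\le\norm v$. The geodesic from $\bar x$ to $y$ lies in $K$.
Minimality of $\bar x$ therefore gives
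$\ip{V_{\bar x}(x')}{V_{\bar x}(y)}\le0$. Applying \eqref{eq:taylor} at
$\bar x$ yields $\dd(\bar x,y)^2\le\dd(x',y)^2+A_0\norm v^2$, and applying it
at $x$ then yields \eqref{eq:upper}. For $\norm v>\delta_0$, \eqref{eq:upper}
follows from $2\ip v{V_x(y)}\le2D\norm v\le A\norm v^2$.
\end{proof}

In the next two lemmas, Assumptions~\ref{ass:direction} and~\ref{ass:score}
hold, and probabilities are conditional on the history at the start of the
block or probe.

\begin{lemma}\label{lem:block}
Let $R_t$ be the distance to $x_\star$ after $t$ updates of $\mathsf B_s$.
\begin{enumerate}[(a)]
\item $\E R_t^2\le R_0^2+b_s^2$ for $t\le m_s$, and
$\E(R_{m_s}^2-R_0^2)_+\le2b_sR_0/\sqrt d+3b_s^2$.
\item If $R_0\le300A\theta_s$ and $m\ge m_*(r)$, then
$\Prob(R_{m_s}>2\theta_s)\le3w_s/200$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_t$ and $z_t$ be the $t$th query and message of the block. By
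\eqref{eq:upper},
\begin{equation}\label{eq:recursion}
 R_t^2\le R_{t-1}^2-2\gamma_s\ip{f(q_t)}{-V_{q_t}(x_\star)}
          +2\gamma_s\xi_t+A\gamma_s^2\norm{z_t}^2,
\end{equation}
where $\xi_t=\ip{z_t-f(q_t)}{V_{q_t}(x_\star)}$. The inner product in
\eqref{eq:recursion} is nonnegative. The $\xi_t$ are martingale differences
with conditional variance at most $\tau^2R_{t-1}^2$. The last term has
conditional mean at most $b_s^2/m_s$. This proves the first claim in (a). It
also gives
\[
 2\gamma_s\E\Bigl|\sum_t\xi_t\Bigr|\le2\gamma_s\tau\sqrt{m_s}\,(R_0+b_s)
 \le2b_s(R_0+b_s)/\sqrt d,
\]
and summing \eqref{eq:recursion} proves the second claim.

For (b), let $\nu$ be the first $t\ge0$ with $R_t\le\theta_s$. For
$1\le t\le\nu$, the inner product in \eqref{eq:recursion} is at least
$\theta_s\kappa(\theta_s)$. Summing up to $\min(\nu,m_s)$ and taking
expectations gives
\[
 \Prob(\nu>m_s)\le\frac{R_0^2+b_s^2}{2\gamma_sm_s\theta_s\kappa(\theta_s)}
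 \le\frac{200(300A)^2\,\tau\sqrt{Ad}}{w_s^{3/2}\sqrt m\,\kappa(\theta_s)}
 \le\frac{w_s}{200}.
\]
On $\{\nu\le m_s\}$, the argument for (a) applies conditionally from time
$\nu$. By Markov's inequality,
\[
 \Prob(R_{m_s}>2\theta_s,\ \nu\le m_s)
 \le\frac{2b_s\theta_s+3b_s^2}{3\theta_s^2}\le\frac{2w_s}{200}.\qedhere
\]
\end{proof}

\begin{lemma}[Escape]\label{lem:escape}
Put $\bar R=\max\{\dd(c,x_\star),r\}$ and $e=V_c(x_\star)/\bar R$. For every
budget $m$, a probe whose seed satisfies $\ip Ue\ge1/(2\sqrt d)$ escapes with
probability at least $0.99$.
\end{lemma}

\begin{proof}
Let $a_s=16\cdot4^s\theta_0/\sqrt d$. Then
\[
 \ip{v_0}e\ge a_0,\qquad \theta_s/\sqrt d\le a_s/16,\qquad
 A\theta_s^2/r=a_s/2400.
\]
At a stage of \eqref{eq:probe} that is reached, define
$W_s=\{\dd(y_s,x_\star)^2-\dd(x_s,x_\star)^2\}_+/(2\bar R)$. We have
$\dd(x_s,x_\star)\le\bar R+32\sqrt A\theta_s\le2\bar R$. By
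Lemma~\ref{lem:block}(a), the mean of $W_s$ given the start of the stage is at
most
\[
 \frac{2b_s}{\sqrt d}+\frac{3b_s^2}{2r}
 \le\frac{w_s}{200}\Bigl(\frac{a_s}8+\frac{a_s}{1600}\Bigr)
 \le\frac{w_s}{200}\cdot\frac{a_s}4 .
\]
Since $\sum_sw_s<5/3$, with probability at least $0.99$ every stage that is
reached has $W_s\le a_s/4$.

Suppose this happens and the probe does not escape. Apply \eqref{eq:upper} to
$x_s$ and \eqref{eq:lower} to $y_s$, both with base point $c$ and $y=x_\star$.
Subtracting the two inequalities gives
\[
 \ip{V_c(y_s)}e\ge\ip{v_s}e-\frac{(32^2+8^2)A\theta_s^2}{2\bar R}-W_s
 \ge\ip{v_s}e-\frac{a_s}2 .
\]
Thus $\ip{v_s}e\ge a_s$ implies $\ip{V_c(y_s)}e\ge a_s/2$, and hence
$\ip{v_{s+1}}e\ge4a_s=a_{s+1}$. By induction and $\norm e\le1$,
\[
 \dd(c,y_S)\ge a_S/2=8\theta_S\,2^S/\sqrt d>8\theta_S.
\]
This is an escape, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trial}]
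We use the Azuma--Hoeffding inequality in the following form. A sum of $k$
adapted indicators exceeds the sum of their conditional means by $ka$ or more
with probability at most $e^{-2ka^2}$, and the same holds for the lower tail.

\emph{False acceptance.} Let $U$ be uniform on the unit sphere of a subspace of
dimension $d'$, and let $v$ be a unit vector in that subspace. Then
$\E\ip Uv^2=1/d'$ and $\E\ip Uv^4\le3/d'^2$. The Paley--Zygmund inequality and
symmetry give $\Prob\{\ip Uv\ge1/(2\sqrt{d'})\}\ge3/32$.

Condition on the descents, and suppose $x_\star\notin\cC(c,r)$. If
$\dd(c,x_\star)>r$, the vector $e$ of Lemma~\ref{lem:escape} has norm one.
Otherwise $\bar R=r$ and $\norm{\Pi e}>\sqrt{d_0/d}$. In the first or second
group, respectively, each seed therefore meets the condition of that lemma with
probability at least $3/32$. Each probe of that group escapes with conditional
probability at least $0.99\cdot3/32>1/12$. Acceptance thus has probability at
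most $e^{-2k(1/12-1/20)^2}=e^{-k/450}$.

\emph{False rejection.} Suppose $\dd(c^-,x_\star)\le2r$ and $m\ge m_*(r)$.
Since $2r\le300A\theta_S$ and $2\theta_{s+1}=4\theta_s$,
Lemma~\ref{lem:block}(b) applies successively to the blocks of a descent. A
descent ends farther than $2\theta_0$ from $x_\star$ with conditional
probability at most $\sum_s3w_s/200\le1/40$. Except with probability
$e^{-2k(19/40)^2}$, more than half of the end points are within $2\theta_0$ of
$x_\star$. The ball defining $c$ then has radius at most $4\theta_0$ and
contains one of those points. Hence $\dd(c,x_\star)\le6\theta_0$ and
$\dd(c,c^-)\le3r$.

For such a centre, stage $s$ of a probe starts within
$(32\sqrt A+6)\theta_s\le300A\theta_s$ of $x_\star$. If it ends within
$2\theta_s$ of $x_\star$, then it ends within $8\theta_s$ of $c$. Each probe
therefore escapes with conditional probability at most $1/40$, and each group
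has more than $k/20$ escapes with probability at most $e^{-k/800}$. Adding the
four bounds proves the theorem.
\end{proof}

\section{Coverage and radius}\label{app:honest}

\begin{proof}[Proof of Theorem~\ref{thm:honest}]
For the analysis only, finish an abandoned trial with fictitious messages
$z=f(q)$, which satisfy Assumption~\ref{ass:score}. Let $\hat c_t$ and
$\hat r_t$ be the current centre and radius after $t$ participants. Put
$\Gamma(m)=m\Lambda(m)$. Since $\Lambda>1$, the function $\Gamma$ is
increasing. Also $\Gamma(2m)\le2\Gamma(m)$ and
\begin{equation}\label{eq:Gamma}
 \Gamma(am)\le am\{\Lambda(m)+\log(1/a)\}\le a\{1+\log(1/a)\}\Gamma(m),
 \qquad0<a\le1.
\end{equation}
A trial uses at least $m$ participants. Since $S+1\le2d\le2m$, it uses at most
$3k(2m+S+1)\le12km\le10^4\Gamma(m)$.

Fix $t\le n_1$. Call a trial \emph{eligible} if its budget plus the number of
participants used before it is at most $t$. Eligibility is known when the trial
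starts. Every trial finished by participant $t$ is eligible, and the budgets of
the eligible trials sum to at most $t$. By Theorem~\ref{thm:trial} and
\eqref{eq:k}, an eligible trial errs with conditional probability at most
$\alpha m/n$. The event $\mathcal E_t$ that no eligible trial errs therefore
satisfies
\begin{equation}\label{eq:good}
 \Prob(\mathcal E_t)\ge1-\alpha t/n.
\end{equation}
These events decrease in $t$. Statement (i) holds on $\mathcal E_{n_1}$.

On $\mathcal E_t$, every trial involving one of the first $t$ participants has
$\dd(c^-,x_\star)\le2r$. Those at radius $2^{-j}D$ have budgets $d,2d,4d,\ldots$
below $2M_j$, since a finished trial with budget at least $M_j$ accepts. By
\eqref{eq:Gamma}, together they use at most
\[
 10^4\sum_{l\ge0}2^{-l}(1+l)\,\Gamma(2M_j)\le8\cdot10^4\,\Gamma(M_j)
\]
participants. If $\hat r_t>2^{-J}D$, all of the first $t$ participants belong
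to such trials with $j\le J$. Consequently, on $\mathcal E_t$,
\begin{equation}\label{eq:progress}
 10^5\sum_{j\le J}\Gamma(M_j)\le t\quad\Longrightarrow\quad
 \hat r_t\le2^{-J}D.
\end{equation}
This proves (ii).

Under growth $(\mu,p)$ with $p>1$, the sequence $(s+1)^{10}4^{-s(p-1)}$ is
bounded. Hence
\[
 M_j\le\bar M_j:=C_1d\tau^2\mu^{-2}\bigl(2^{-j}D/\sqrt d\bigr)^{-2(p-1)},
\]
with constants here and below depending only on $A$ and $p$. The $\bar M_j$
grow geometrically, so \eqref{eq:Gamma} gives
$\sum_{j\le J}\Gamma(M_j)\le C_2\Gamma(\bar M_J)$. For $0<\eta<1$, it also
gives $\Gamma\{\eta t/\Lambda(t)\}\le\eta\{2+\log(1/\eta)\}t$. Fix $\eta$ so
small that $10^5C_2\eta\{2+\log(1/\eta)\}\le1$. Let $J\ge0$ be the least
integer with $\bar M_{J+1}>\eta t/\Lambda(t)$. Then \eqref{eq:progress}
applies, and solving the inequality for $\bar M_{J+1}$ gives
\begin{equation}\label{eq:running}
 \hat r_t\le C\sqrt d\,\biggl\{\frac\tau\mu
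       \sqrt{\frac{d\Lambda(t)}t}\biggr\}^{1/(p-1)}
 \qquad\text{on }\mathcal E_t.
\end{equation}
Take $t=n_1\ge n/2$ to obtain the first bound in (iii). If that bound is below
$D$, some trial has accepted, so $\cC_n=\cC(\hat c,\hat r)$ and the second
bound follows.

For $p=1$, we have $M_j\le C_*d\tau^2(S+1)^{10}/\mu^2$ and
$\Lambda(M_j)\le\log(4n/\alpha)$ for all $j$. Thus (ii) implies (iv).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sequence}]
By Theorem~\ref{thm:trial}, the probability that any trial errs is at most
$\sum_{j,l}\alpha/(4j^2l^2)<\alpha$. Suppose none errs. Then all reported
regions cover. The trials at radii $2^{-j}D$ with $j\le J$ have budgets below
$2\bar M_j$, and $j,l\le C\log(e\bar M_J)$ because $\bar M_1\ge1$. They use at
most $C\bar M_J\log\{4\log(e\bar M_J)/\alpha\}$ participants in total. For a
small constant $\eta$, this is at most $n$ whenever
$\bar M_J\le\eta n/\log\{4\log(en)/\alpha\}$. Conclude as for
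\eqref{eq:running}.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

In this appendix, constants depend only on $p$ unless stated otherwise. After a
rotation, $\Pi$ is a coordinate projection.

\subsection{Objectives with a hidden valley}

Put $R_1=\sqrt d+1/\sqrt d$. Choose a nonnegative $C^\infty$ function $\psi$ on
$[0,\infty)$ such that
\[
 \psi(R)=R\ \ (R\le\sqrt d/2),\qquad\psi(R)=0\ \ (R\ge R_1),\qquad
 -1<\psi'\le1.
\]
To obtain one, let $a=1/(4\sqrt d)$ and mollify the corners of the tent that
rises with slope one until $\sqrt d/2+a$ and falls linearly to zero at $R_1-a$.
Note that $\psi(R)\le\min\{R,(R_1-R)_+\}$. For $u\in\{-1,1\}^d$, define
\[
 \phi_0(x)=\norm x^2/2,\qquad
 \chi_u(x)=\int_{\norm{x-u}}^\infty\psi(R)\,dR,\qquad\phi_u=\phi_0-\chi_u.
\]
These functions are smooth. With $R=\norm{x-u}$, the Hessian of $\phi_u$ has
eigenvalues $1+\psi'(R)$ and $1+\psi(R)/R$, so $\phi_u$ is strongly convex. Its
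gradient $x+\psi(R)(x-u)/R$ vanishes at $u/2$, and
\[
 \min\phi_u=\phi_u(u/2)\ge d/8-(R_1-\sqrt d/2)^2/2\ge-1.
\]
The function $\Theta(t)=(3+2t)^{p/2}/p$ is smooth and convex on $[-1,\infty)$,
with $\Theta'\ge1$. Hence $\Theta\circ\phi_0$ and $\Theta\circ\phi_u$ are
smooth and strongly convex, with minimisers $0$ and $u/2$. Set
$\Phi_u=\Theta\circ\phi_u-\Theta\circ\phi_0$.

\begin{lemma}\label{lem:hidden}
There are an integer $k_p$ and a list $\cU$ of $N\le(2d)^{k_p}$ sign vectors,
with $N$ a power of two, such that for all $x\in\R^d$ and unit vectors $v,w$,
\begin{equation}\label{eq:hidden}
 \frac1N\sum_{u\in\cU}\bigl\{\ip{\nabla\Phi_u(x)}v^2
      +\ip{\nabla^2\Phi_u(x)v}w^2\bigr\}\le\frac C{d^2(1+\norm x)^4}.
\end{equation}
Repeated vectors in the list are treated as distinct indices.
\end{lemma}

\begin{proof}
Write $x=\norm xe$ with $\norm e=1$. Put $t=|\ip ue|$ and
$Z=2+t+|\ip uv|+|\ip uw|$. The derivatives of $\Phi_u$ vanish unless $R<R_1$,
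and in that case
\[
 0<R_1^2-R^2\le3+2t\norm x-\norm x^2\le3+t^2\le Z^2.
\]
It follows that $\norm x\le2Z$ and $R_1-R\le Z^2/\sqrt d$, and that
$|\ip{x-u}v|$ and $|\ip{x-u}w|$ are at most $3Z$. Moreover
$\psi(R)/R\le2Z^2/d$. For $R\ge\sqrt d/2$ this follows from
$\psi(R)\le R_1-R$. For smaller $R$ the ratio equals one, while
$\sqrt d/2\le R_1-R\le Z^2/\sqrt d$. Now
\[
 \nabla\chi_u=-\frac{\psi(R)}R(x-u),\qquad
 \nabla^2\chi_u=-\frac{\psi(R)}RI_d
   -\Bigl\{\psi'(R)-\frac{\psi(R)}R\Bigr\}\frac{(x-u)(x-u)^\T}{R^2}.
\]
The factor in braces is bounded by $2$ in absolute value and vanishes for
$R\le\sqrt d/2$. Thus $\chi_u$, its first derivatives along $v$ and $w$, and
its mixed second derivative are all bounded by $CZ^4/d$.

Differentiate the identity
$\Phi_u=-\chi_u\int_0^1\Theta'(\phi_0-a\chi_u)\,da$ along $v$ and $w$. Every
term contains one of the quantities just bounded. Its other factors are bounded
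by a constant times a power of $Z$, because $\norm x\le2Z$ and
$-1\le\phi_0-a\chi_u\le2Z^2$. Since $1+\norm x\le3Z$, there is an even integer
$k_p$ such that the summand in \eqref{eq:hidden} is at most
$CZ^{k_p}d^{-2}(1+\norm x)^{-4}$.

Choose $\cU$ so that the coordinates of a uniformly chosen member are
$k_p$-wise independent signs. Following \citet{Joffe1974}, take a field whose
size is a power of two in $(d,2d]$, evaluate all polynomials of degree below
$k_p$ at $d$ distinct points, and keep one bit of each value. The $k_p$th
moment of $\ip uv$ then equals its value for independent signs, which
Khintchine's inequality bounds uniformly over unit $v$. The average of
$Z^{k_p}$ is therefore at most $C$.
\end{proof}

For part (a), these objectives must be realised by nearly identical
distributions of bounded gradients. The next lemma provides the sample space.

\begin{lemma}\label{lem:signs}
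There is a set $\mathcal Y\subset\{-1,1\}^{\cU}$ whose coordinates $y_u$ are
centred and orthonormal under the uniform distribution on $\mathcal Y$, and
such that
\[
 \sup_{x\in\R^d}\Bigl\lVert\sum_{u\in\cU}y_u\nabla\Phi_u(x)\Bigr\rVert
 \le C_3\sqrt{N/d}\qquad\text{for all }y\in\mathcal Y.
\]
\end{lemma}

\begin{proof}
For independent signs $\xi_u$, put
$X(x,v)=N^{-1/2}\sum_u\xi_u\ip{\nabla\Phi_u(x)}v$ for $\norm v\le1$. Let
$\mathcal A_0$ be the unit ball, and let
$\mathcal A_j=\{2^{j-1}\le\norm x\le2^j\}$ for $j\ge1$. For
$x,x'\in\mathcal A_j$, Lemma~\ref{lem:hidden} gives
\[
 \bigl[\E\{X(x,v)-X(x',v')\}^2\bigr]^{1/2}
 \le C2^{-j}d^{-1}\bigl(2^{-j}\norm{x-x'}+\norm{v-v'}\bigr).
\]
Indeed, if $\norm{x-x'}\le2^{j-2}$, integrate the Hessian bound along the
segment, on which $1+\norm\cdot\ge2^{j-2}$. Otherwise use the gradient bound at
both ends. The change in $v$ is handled by the gradient bound.

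The increments are sums of independent signs, so their sub-Gaussian norms obey
the same bound up to a constant. We use the tail form of Dudley's inequality
\citep[Theorem~8.1.6]{Vershynin2018}. For a continuous process on a subset of a
ball of radius $2$ in $\R^{2d}$, whose increments have sub-Gaussian norm at
most $L$ times the distance, it bounds the oscillation by $CL(\sqrt d+t)$ with
probability at least $1-2e^{-t^2}$. Apply it in the variables $(2^{-j}x,v)$
with $t^2=j+\log(8N)$, and note that $X(x,0)=0$ and $\log N\le Cd$. A union
bound over $j$ shows that
\[
 \Prob\Bigl\{\sup_{x,v}|X(x,v)|>C_3/\sqrt d\Bigr\}<\frac1{2N}.
\]

Now multiply column $u$ of an $N\times N$ Hadamard matrix by $\xi_u$. Each row
has the distribution of $\xi$. Hence, for some $\xi$, all $N$ rows satisfy the
required bound. Let $\mathcal Y$ consist of these rows and their negatives.
\end{proof}

\subsection{Information in the transcript}

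\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $0<\rho\le d^{-1/2}$ and $u\in\{0\}\cup\cU$, define
\[
 F_u(x)=\mu\rho^p\,\Theta\{\phi_u(x/\rho)\},\qquad\lambda=\mu\rho^{p-1}.
\]
These objectives are smooth and strongly convex, with interior minimisers
$\rho u/2$. We have $\nabla(F_u-F_0)(x)=\lambda\nabla\Phi_u(x/\rho)$ and
$\nabla F_0(x)=\mu(3\rho^2+\norm x^2)^{p/2-1}x$. Thus $F_0$ has growth
$(\mu,p)$ and $\norm{\nabla F_0}\le G/2$ on $K$. Since $\phi_u\le\phi_0$ and
$\norm{\nabla\phi_u(x)}\le2\norm x+1$, we also have
$\norm{\nabla F_u}\le3\cdot2^{p-2}\mu\le G$ on $K$. We construct populations
$P_u$ with objectives $F_u$. Writing $\Prob_u$ for the law of the transcript,
we then bound $I=N^{-1}\sum_{u\in\cU}\KL(\Prob_0\Vert\Prob_u)$.

\emph{Case (b).} Let $P_u$ be the point mass at $u$, with
$\ell(\cdot,u)=F_u$. Summing \eqref{eq:hidden} over an orthonormal basis gives
$N^{-1}\sum_u\norm{\nabla\Phi_u(x)}^2\le C/d$ for every $x$. In the chain rule
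for divergence, the queries are distributed under $\Prob_0$ for every $u$.
Hence
\begin{equation}\label{eq:gauss-info}
 I\le Cn\lambda^2/(d\sigma^2).
\end{equation}

\emph{Case (a).} Put $\beta=2C_3\lambda\sqrt{N/d}/G$, and suppose for now that
$\beta\le1/2$. Let $P_0$ be uniform on the set $\mathcal Y$ of
Lemma~\ref{lem:signs}, with expectation $\E_0$. Define
\[
 P_u(y)=(1+\beta y_u)P_0(y),\qquad
 \ell(x,y)=F_0(x)+\beta^{-1}\sum_{u\in\cU}y_u\{F_u(x)-F_0(x)\}.
\]
Lemma~\ref{lem:signs} gives $\norm{\nabla\ell}\le G$ on $K$. By orthonormality,
the objective under $P_u$ is $F_u$, and under $P_0$ it is $F_0$.

The next step adapts the averaged information bound of \citet{Duchi2018}. Let
$Q$ be any $(\eps,\delta)$-LDP kernel, and put $\bar Q=QP_0$. Let $\pi_y$ be
the density of $Q(\cdot\mid y)$ with respect to $\bar Q$, so that
$\E_0\pi_Y=1$. The density of $QP_u$ is $1+\beta\E_0(Y_u\pi_Y)$, which lies in
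$[1/2,3/2]$. Since $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$,
\[
 \KL(QP_0\Vert QP_u)\le\beta^2\int\{\E_0(Y_u\pi_Y)\}^2\,d\bar Q.
\]
Write $\pi_y=\pi_y'+\pi_y''$, where $\pi_y'$ is $\pi_y$ clipped to
$[e^{-\eps},e^\eps]$. Bessel's inequality gives
\[
 \sum_u\{\E_0(Y_u\pi_Y')\}^2\le\E_0(\pi_Y'-1)^2\le(e^\eps-1)^2\le3\eps^2.
\]
Averaging the privacy inequality over either of its two inputs shows that
$\int(\pi_y-e^\eps)_+\,d\bar Q\le\delta$ and
$\int(e^{-\eps}-\pi_y)_+\,d\bar Q\le\delta$. Also
$\E_0|\pi_Y''|\le\E_0|\pi_Y-1|\le2$. Therefore
$\int\{\E_0(Y_u\pi_Y'')\}^2\,d\bar Q\le4\delta\le4\eps^2/N$. The average over
$u$ of $\KL(QP_0\Vert QP_u)$ is thus at most $14\beta^2\eps^2/N$. This holds
for the kernel chosen after any history, so the chain rule gives
$I\le56C_3^2n\lambda^2\eps^2/(dG^2)$.

\emph{Conclusion.} Choose $\rho=\eta^{1/(p-1)}\rho_n(\tau)$ for a small
constant $\eta\le1$, so that $\lambda=\eta\tau\{d\log(8/\alpha)/n\}^{1/2}$. In
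case (a), the condition on $n$ gives $\beta\le2C_3\eta$, which is at most $1/2$
for small $\eta$. In both cases $I\le C\eta^2\log(8/\alpha)$. Since
$\alpha\le1/16$, we may fix $\eta$ so that $I<\frac14\log(1/\alpha)$.

Let $E$ be the event that $0\in\cC$ and
$\operatorname{diam}(\cC)<\rho\sqrt{d_0}/2$. Because
$\norm{\Pi(\rho u/2)}=\rho\sqrt{d_0}/2$, coverage implies
$\Prob_u(E)\le\alpha$ for every $u\in\cU$. If $\Prob_0(E)\ge1/2$, data
processing would give
\[
 \KL(\Prob_0\Vert\Prob_u)\ge\tfrac12\log(1/\alpha)-\log2
 \ge\tfrac14\log(1/\alpha)
\]
for every $u$, a contradiction. Hence $\Prob_0(E)<1/2$. Together with
$\Prob_0(0\in\cC)\ge1-\alpha$, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:undercover}]
Use the populations of case (b) with $p=2$ and $\mu=G/4$. Under $P_0$, a message
at $q$ has law $\Normal(\mu q,\sigma^2I_d)$, whatever the value of $\rho$.
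Theorem~\ref{thm:wald} applies with $\Xi=\sigma^2\mu^{-2}I_d$. By Chebyshev's
inequality for $\chi_d^2$, there is $C'$, depending only on $\alpha$, such that
\[
 \Prob_0\Bigl\{\sup_{x\in\mathcal W_n}\norm x<C'\sigma\mu^{-1}\sqrt{d/n}\Bigr\}
 \ge1-1/d-o(1).
\]
Take $\rho=2C'\sigma/(\mu\sqrt n)$, which is at most $d^{-1/2}$ for large $n$.
On the displayed event, $\mathcal W_n$ misses $\rho u/2$ for every $u\in\cU$. By
\eqref{eq:gauss-info}, some $u$ has $\KL(\Prob_0\Vert\Prob_u)\le4CC'^2/d$.
Pinsker's inequality completes the proof.
\end{proof}

\section{Proof of asymptotic normality}\label{app:wald}

In this appendix, constants may depend on everything except $n$ and $i$. Write
$\Delta(x)=V_{x_\star}(x)$ and $R_i=\dd(q_i,x_\star)$.

\begin{lemma}\label{lem:queries}
Under Assumptions~\ref{ass:direction} and~\ref{ass:score} and growth $(\mu,2)$,
\[
 \dd(\hat c,x_\star)=O_P(n^{-1/2}),\qquad\sum_{i=1}^nR_i=O_P(n^{1/2}),\qquad
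 \sum_{i=1}^nR_i^2=O_P(n^{1/3}).
\]
Moreover, $R_{i_n}\to_P0$ whenever $\liminf i_n/n>0$.
\end{lemma}

\begin{proof}
For $i\le n_1$, put $\varrho_i=\dd(\hat c_{i-1},x_\star)+\hat r_{i-1}$, which
is constant within a trial. Participant $i$ belongs to one \emph{run}, meaning
either a whole descent or one block of a probe. The run starts within
$4r=2\hat r_{i-1}$ of $\hat c_{i-1}$, because probes are used only if
$\dd(c,c^-)\le3r$. It therefore starts within $2\varrho_i$ of $x_\star$. The
length of a run is known at its start, and so is the event that it contains
participant $i$. Conditioning there and applying Lemma~\ref{lem:block}(a) block
by block bounds the conditional mean of $R_i^2$ by
$4\varrho_i^2+\sum_sb_s^2\le5\varrho_i^2$. Hence
\begin{equation}\label{eq:ratio}
 \E(R_i/\varrho_i)^2\le5.
\end{equation}

Fix $\eta\in(0,1/2)$, put $t=\lfloor\eta n\rfloor$, and work on $\mathcal E_t$.
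For $i\le t$ we have $\varrho_i\le2\hat r_{i-1}$. Later trials may err, but an
acceptance at radius $r$ moves the centre by at most $3r$, and the radii halve.
All later centres are thus within $4\hat r_t$ of $x_\star$, and
$\varrho_i\le5\hat r_t$ for $i>t$. By \eqref{eq:running},
\[
 \dd(\hat c,x_\star)^2\le C\Lambda(t)/t,\qquad
 \varrho_i^2\le\bar\varrho_i^{\,2}:=C\Lambda(i\wedge t)/(i\wedge t).
\]
Comparison with integrals gives $\sum_{i\le n_1}\bar\varrho_i=O(\sqrt n)$ and
$\sum_{i\le n_1}\bar\varrho_i^{\,2}=O(\log^2n)$. By \eqref{eq:ratio},
$\E(R_i^2\mathbf 1_{\mathcal E_t})\le5\bar\varrho_i^{\,2}$. By
\eqref{eq:good}, $\Prob(\mathcal E_t^c)\le\eta$, and $\eta$ is arbitrary.
Markov's inequality now proves the claims for $\hat c$ and for the first $n_1$
participants. At most $n^{2/3}$ participants remain, and each has
$R_i\le\dd(\hat c,x_\star)+\sqrt A\,n^{-1/6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wald}]
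Taylor expansion of the smooth map $(x,y)\mapsto V_x(y)$ at
$(x_\star,x_\star)$ gives
\begin{equation}\label{eq:chart}
 V_x(y)=\Delta(y)-\Delta(x)+O\{\norm{\Delta(x)}^2+\norm{\Delta(y)}^2\},
 \qquad x,y\in K.
\end{equation}
Letting $x\to x_\star$ in the growth condition shows that
$v^\T Hv\ge\mu\norm v^2$ for all $v$, so $H$ is invertible. Since $x_\star$ is
interior, $V_x\{T_x(v)\}=v$ for $x$ near $x_\star$ and small $v$.

\emph{Hessian.} By \eqref{eq:chart} and Lemma~\ref{lem:queries}, the paired
queries satisfy $\Delta\{T_{\hat c}(\pm he_a)\}=\pm he_a+o_P(h)$. Their mean
scores are therefore $\pm hHe_a+o_P(h)$. The noise in $\bar z_{a,\pm}$ is
$O_P(L_n^{-1/2})=o_P(h)$. Hence $\widehat H\to_PH$.

\emph{Noise and covariance.} Put $\zeta_i=z_i-f(q_i)$, and let $\Sigma_i$ be
its conditional covariance. The $\Sigma_i$ are bounded. By
Assumption~\ref{ass:regular} and Lemma~\ref{lem:queries},
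$\max_{\eta n\le i\le n}\E\norm{\Sigma_i-\Sigma}\to0$ for every $\eta>0$. Thus
$n^{-1}\sum_i\Sigma_i\to_P\Sigma$. Uniform integrability gives the Lindeberg
condition. These are the hypotheses of the martingale central limit theorem
with a constant limiting covariance \citep[Section~3.2]{HallHeyde1980}, so
$n^{-1/2}\sum_i\zeta_i\Rightarrow\Normal(0,\Sigma)$.

The matrices $z_iz_i^\T-\Sigma_i-f(q_i)f(q_i)^\T$ are uniformly integrable
martingale differences. Truncation shows that their average tends to zero in
$L^1$. Also $\norm{f(q_i)}\le CR_i$, so
$n^{-1}\sum_i\norm{f(q_i)}^2\to_P0$. Hence $\widehat\Sigma\to_P\Sigma$ and
$\widehat\Xi\to_P\Xi$.

\emph{Linearisation.} Since $f$ is bounded and differentiable at $x_\star$, for
every $\eta>0$ there is $C_\eta$ such that
\[
 \norm{f(x)-H\Delta(x)}\le\eta\norm{\Delta(x)}+C_\eta\norm{\Delta(x)}^2,
 \qquad x\in K.
\]
Let $\bar z$, $\bar\zeta$ and $\bar\Delta$ be the averages of $z_i$, $\zeta_i$
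and $\Delta(q_i)$ over all $n$ participants. Lemma~\ref{lem:queries} and
\eqref{eq:chart} give $\bar\Delta=O_P(n^{-1/2})$ and
\[
 \bar z=H\bar\Delta+\bar\zeta+o_P(n^{-1/2}),\qquad
 \frac1n\sum_iV_{\hat c}(q_i)=\bar\Delta-\Delta(\hat c)+o_P(n^{-1/2}).
\]
The argument of $T_{\hat c}$ in \eqref{eq:estimator} is thus $O_P(n^{-1/2})$,
and it equals $V_{\hat c}(\hat x)$ with probability tending to one. Using
\eqref{eq:chart} again,
\[
 \Delta(\hat x)=(I_d-\widehat H^{-1}H)\bar\Delta-\widehat H^{-1}\bar\zeta
       +o_P(n^{-1/2})=-H^{-1}\bar\zeta+o_P(n^{-1/2}).
\]
This proves the limit law. Finally,
$V_{\hat x}(x_\star)=-\Delta(\hat x)+O_P(n^{-1})$ by \eqref{eq:chart}. When
$\Sigma\succ0$, Slutsky's lemma gives the $\chi_d^2$ limit of the Wald
statistic, and hence the coverage of $\mathcal W_n$.
\end{proof}

\end{document}
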